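# Discovery by Getting Stuck

Claude

*Autonomous unpublished manuscript*

## Three Reliabilist Theorems

In "Reliability, Realism, and Relativism", Kelly, Juhl and Glymour give exact conditions for three kinds of success by computable methods:

(1) *Stable discovery:* A method can be guaranteed to settle on a correct hypothesis just in case correctness has a Σ⁰₂ subrelation under which some recursively enumerable set of hypotheses covers every possible data stream.

(2) *Weak verification:* A method's confidence can be made to tend to 1 on exactly the correct hypotheses just in case correctness is Π⁰₃.

(3) *Relativistic discovery:* If correctness depends on the scientist's current conjecture and act, while the data do not depend on the scientist, then (1) holds with hypothesis–act pairs in place of hypotheses.

These are Theorems I.F.2, II.3 and III.F.1 of [Kelly et al. 94]. I take (1) to be the main theorem. Its proof there has two layers. A pointer construction turns a Σ⁰₂ definition into a limiting test, and a second pointer construction turns the test into a discovery method. Is either layer needed?

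Neither is. It suffices to announce a candidate, search for a counterexample, and move on only when one is found. A program that does this gets stuck, and the place where it gets stuck is correct. The idea descends from Gold's identification by enumeration. What is offered here is a shorter proof of known theorems, and Section I.D says what is borrowed and what is saved.

In Section I, we prove (1) and obtain the Gold–Putnam theorem from the same loop. In Section II, we prove (2) by running copies of the loop side by side, and give a direct proof of the authors' theorem on counting methods. In Section III, we prove (3). No result of [Kelly et al. 94] is assumed.

## I. Limiting Discovery

### I.A. Inductive Settings

Let E be a recursive set of observations. A *data stream* is an infinite sequence ε of observations, and ε|n consists of its first n entries. An *inductive setting* (K, R, H) comprises a set K of data streams, a decidable set H of hypotheses, and a correctness relation R ⊆ K × H. We take K and H to be nonempty and assume nothing else about K or R.

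A *generator* is a total function γ from finite data sequences to H. It *stabilizes to h on ε* if γ(ε|m) = h for all but finitely many m. Then:

> γ *makes stable discoveries given K* ⇔
> for each ε in K
> there is an h in H such that
> R(ε, h) and γ stabilizes to h on ε.

Let H′ ⊆ H. A relation S is *recursive over K × H′* if one program, given ε as an oracle, decides S(ε, h, y, z, …) for all ε ∈ K, all h ∈ H′ and all natural numbers y, z, …. A relation R′ is *Σ⁰₂ over K × H′* if, for some such S,

> for all ε ∈ K and h ∈ H′, R′(ε, h) ⇔ ∃y ∀z S(ε, h, y, z).

The prefix ∀x ∃y ∀z defines Π⁰₃ in the same way. Complements give Π⁰₂ and Σ⁰₃, and Δ⁰₂ means both Σ⁰₂ and Π⁰₂. As usual, a block of like quantifiers is coded as one.

Finally, H′ *covers K according to R′* if for each ε ∈ K there is an h ∈ H′ with R′(ε, h).

### I.B. Programs that Print

A method must answer at every stage, but a program may fall silent. We reconcile the two by a convention. Consider a program that reads the data stream in order, stores what it reads, and prints an item from time to time. Count steps so that one step reads at most one datum and prints at most one item. The *method of the program* answers as follows:

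> Given data e of length n, run the program for n steps and return the last item printed, or a fixed default if there is none.

Since n steps cannot read beyond e, this method is total and recursive, uniformly in any parameter given to the program. Along a data stream it returns the default and then the printed items in order. Each item is repeated until the next appears, and a last item is repeated forever.

### I.C. The Characterization of Stable Discovery

**Theorem I.C.1** (Kelly, Juhl and Glymour). Let (K, R, H) be an inductive setting. Some recursive generator makes stable discoveries given K if and only if there are R′ ⊆ R and H′ ⊆ H such that

(1) H′ is recursively enumerable,

(2) H′ covers K according to R′, and

(3) R′ is Σ⁰₂ over K × H′.

**Corollary.** The equivalence still holds if R′ is also required to be single valued.

(⇐) Write R′(ε, h) as ∃y ∀z S(ε, h, y, z), by (3). By (1), we can effectively list the *candidates* ⟨h₀, y₀⟩, ⟨h₁, y₁⟩, … in H′ × ℕ. Take the method of this program, with default h₀:

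> for i = 0, 1, 2, …:
>
> - print hᵢ;
> - try z = 0, 1, 2, … until ¬S(ε, hᵢ, yᵢ, z).

Let ε ∈ K. Each trial halts, so

> (†) a pass of the loop, once begun, lasts forever if and only if its candidate has no counterexample z.

By (2), some candidate has no counterexample, so the program cannot complete all its passes. It therefore remains forever in some pass i, and the method stabilizes to hᵢ. By (†), we have ∀z S(ε, hᵢ, yᵢ, z). Hence R′(ε, hᵢ), and so R(ε, hᵢ).

(⇒) This direction merely restates success, and we follow the original. Let recursive γ make stable discoveries given K. Let H′ be its range, and for ε ∈ K and h ∈ H put

> R′(ε, h) ⇔ ∃y ∀z γ(ε|(y + z)) = h.

Then (1) and (3) hold because γ is recursive. Condition (2) and the inclusion R′ ⊆ R hold because γ succeeds. Since γ stabilizes to at most one hypothesis on a stream, R′ is single valued, which gives the corollary.¹ ∎

### I.D. What the Loop Replaces

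The original proof of sufficiency first proves and applies the Gold–Putnam theorem, moving a pointer through the possible witnesses y to obtain a limiting verifier. It then lists the hypotheses so that each recurs infinitely often, and moves a second pointer along that list whenever the verifier rejects. The authors credit this "bumping pointer" method to Osherson and Weinstein. Each pointer requires a convergence argument. The proof above has no verifier, no pointer computed from finite data, and no need to revisit a candidate.

Its ingredients are old:

- Trying candidates in order is identification by enumeration [Gold 67].
- Splitting a hypothesis into countably many refutable pieces is familiar from [Kelly 96] and [Kelly 00]. [Baltag et al. 15] gives a topological version without computability.
- The closest effective results I know are that closed choice on ℕ captures computation with finitely many mind changes [Brattka et al. 12], and that learnability coincides with Π⁰₁-piecewise computability [Higuchi and Kihara 14, Theorem 26]. The loop is the natural algorithm for closed choice on ℕ, and I do not claim it as new.
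- Repeating the latest output to make a learner total is also standard. See Proposition 1 of [Higuchi and Kihara 14].

The shortest proof I know how to assemble in the usual style of this literature conjectures, at stage n, the first candidate not refuted by stage n. One must define refutation by a stage using finite data and bounded time. One must then select the least irrefutable candidate, show that each of its predecessors is eventually refuted, and pass to a stage beyond all those refutations.

The loop dispenses with that argument. The convention of Section I.B is the only use of a clock, and we never identify the candidate at which the program stops advancing, since any pass that lasts forever will do. This is a modest saving compared with the saving over the original proof. It also lets the remaining characterizations be proved by changing what is printed.

### I.E. Hypothesis Assessment

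An *assessor* α assigns a rational number α(h, e) ∈ [0, 1] to each hypothesis h and finite data sequence e. It *verifies H in the limit given K* if, for all ε ∈ K and h ∈ H,

> R(ε, h) ⇔ α(h, ε|m) > 1/2 for all but finitely many m.

It *refutes* H in the limit if the same holds with ¬R for R and < for >. It *decides* H in the limit if it does both. From here through Section II.A, complexity is measured over K × H, the hypothesis h is a parameter of each program, and the default is 0.

**Theorem I.E.1** ([Gold 65], [Putnam 65]). Given K, some recursive assessor

(a) verifies H in the limit ⇔ R is Σ⁰₂;

(b) refutes H in the limit ⇔ R is Π⁰₂;

(c) decides H in the limit ⇔ R is Δ⁰₂.

(⇒) In each case the definition of success has the required form.

(⇐) For (a), write R(ε, h) as ∃y ∀z S(ε, h, y, z). Run the loop over the candidates y = 0, 1, 2, …, printing 0 and then 1 at the start of each pass. By (†), if R(ε, h) holds then the loop gets stuck with 1 printed last, and otherwise it prints 0 infinitely often.

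For (b), apply (a) to the complement of R and replace α by 1 − α.

For (c), write ¬R as ∃y ∀z S₀ and R as ∃y ∀z S₁. Run the loop over the candidates ⟨b, y⟩ ∈ {0, 1} × ℕ, printing b and seeking a z with ¬S_b(ε, h, y, z). Some candidate has no counterexample, and in every such candidate b is the truth value of R(ε, h). So the method stabilizes to that truth value. ∎

## II. Gradual Convergence and Idealized Acceptability

### II.A. Weak Verification

An assessor α *weakly verifies H in the limit given K* if, for all ε ∈ K and h ∈ H,

> R(ε, h) ⇔ α(h, ε|m) tends to 1 as m increases.

It *weakly refutes* H if the same holds with ¬R for R and 0 for 1. It *weakly decides* H if it does both.

**Theorem II.A.1** (Kelly, Juhl and Glymour). Given K, some recursive assessor

(a) weakly verifies H in the limit ⇔ R is Π⁰₃;

(b) weakly refutes H in the limit ⇔ R is Σ⁰₃;

(c) weakly decides H in the limit ⇔ R is Δ⁰₂.

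We begin with (a).

(⇒) For a weak verifier α, R(ε, h) is equivalent to ∀x ∃y ∀z α(h, ε|(y + z)) > 1 − 2⁻ˣ.

(⇐) Write R(ε, h) as ∀x ∃y ∀z S(ε, h, x, y, z). For each x, let Lₓ be the loop

> for y = 0, 1, 2, …:
>
> - print 1 − 2⁻ˣ;
> - try z = 0, 1, 2, … until ¬S(ε, h, x, y, z).

Run all these loops on one printer, advancing each of L₀, …, Lₙ by one step in round n. Let α be the method of the combined program.

Fix ε ∈ K and h ∈ H. Every loop prints at least once, so the printed sequence is infinite, and α repeats each term only finitely often. An infinite sequence drawn from 0, 1/2, 3/4, … tends to 1 just in case each of those values occurs only finitely often. Using (†), we obtain

> α(h, ε|m) tends to 1
> ⇔ every Lₓ gets stuck
> ⇔ ∀x ∃y ∀z S(ε, h, x, y, z)
> ⇔ R(ε, h).

Part (b) follows by complementing R and replacing α by 1 − α.

For (c), a weak decider tends to the truth value of R(ε, h), so it decides H in the limit and R is Δ⁰₂. Conversely, the assessor built for Theorem I.E.1(c) stabilizes to that truth value, so it weakly decides H. ∎

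The original proof of (a) constructs a limiting verifier for each x and then, at every stage, measures the initial run of verifiers that currently accept. Here the loops are never compared with one another.²

### II.B. Counting Methods

Theorem II.1 of [Kelly et al. 94] concerns truth construed as limiting acceptability. It needs no computability assumption, and its proof is independent of the loop.

A *count* assigns a natural number #(e) to each finite data sequence e, subject to three axioms:

(A) Each e has an infinite continuation along which the count remains #(e).

(B) Each e has a finite extension with a greater count.

(C) Extending e never lowers the count.

Let hₙ say that an outcome occurs at least n times, and let h_ω say that it occurs infinitely often. A *counting method* is an assessor α such that α(hₙ, e) is 1 when #(e) ≥ n and 0 otherwise, and α(¬hₙ, e) = 1 − α(hₙ, e). Its treatment of h_ω is arbitrary. Call h *true₁ on ε* if α(h, ε|m) > 1/2 for all but finitely many m.

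**Theorem II.B.1** (Kelly, Juhl and Glymour). For each counting method there is a data stream on which truth₁ is either *ω-incomplete* (every hₙ is true₁ but h_ω is not) or *inconsistent* (h_ω and some ¬hₙ are both true₁).

Build the stream from the empty sequence by repeating one rule, where e is the data so far:

> If α(h_ω, e) > 1/2, add one datum that preserves the count, by (A). Otherwise add a finite block that raises the count, by (B).

If the second clause is used infinitely often, then h_ω is not true₁, while by (C) the count tends to infinity and every hₙ is true₁. If it is used finitely often, then from some point on every initial segment falls under the first clause. So h_ω is true₁, the count settles at some c, and ¬h_{c+1} is true₁. ∎

This is the authors' diagonal argument, itself modeled on [Putnam 63]. Stating it as a single rule removes the reductio and the need to show that each phase ends.

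## III. Discovery when Truth Depends on the Scientist

Let the scientist now output a pair ⟨h, a⟩, where a belongs to a set A of acts coded by natural numbers. Let K be a nonempty set of worlds with two properties:

- Each world w is *evidentially spontaneous*. It presents a stream ε_w whatever the scientist does.
- Each world w is *semantically immediate*. Correctness depends only on the current pair, so there is a set C_w of the pairs ⟨h, a⟩ such that h is correct when it is conjectured together with a.

Distinct worlds may present the same stream. A generator of pairs makes stable discoveries given K if, for each w ∈ K, it stabilizes on ε_w to a member of C_w.

**Theorem III.1** (Kelly, Juhl and Glymour).³ For such K, some recursive generator makes stable discoveries given K if and only if there are G ⊆ H × A and a relation R′ between data streams and pairs such that

(0) for each w ∈ K and each pair p, R′(ε_w, p) implies p ∈ C_w,

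(1) G is recursively enumerable,

(2) for each w ∈ K, some p ∈ G satisfies R′(ε_w, p), and

(3) R′ is Σ⁰₂ over {ε_w : w ∈ K} × G.

(⇐) Run the loop of Theorem I.C.1 with G in place of H′. On ε_w it gets stuck, by (2) and (†), and the last pair p printed satisfies R′(ε_w, p). By (0), p ∈ C_w.

(⇒) Let G be the range of a successful recursive generator γ, and let R′(ε, p) say that ∃y ∀z γ(ε|(y + z)) = p. Recursiveness gives (1) and (3), and success gives (0) and (2). ∎

## Notes

1. Sufficiency uses (3) only over K × H′, with a test that need halt only there. Necessity supplies a Σ⁰₂ definition over all of K × H, with a test that halts on every stream. So the theorem holds on either reading of (3).

2. The link between Π⁰₃ and "each value occurs finitely often" is classical. It underlies the Π⁰₃-completeness of the set of integer sequences tending to infinity [Kechris 95, §23.A].

3. The displayed statement in [Kelly et al. 94] gives R′ no argument for the act, but the explanation after it treats pairs as the bearers of correctness. I follow the explanation, because the argument is needed. Suppose there is one world, with two hypotheses and two acts, and each hypothesis is correct under just one act. A constant method succeeds, yet no relation that ignores the act satisfies both (0) and (2). Sufficiency for relations that ignore the act is a special case of the theorem above.

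## References

[Kelly 96], [Kelly 00] and [Kechris 95] are credited from memory, and I have not compared their proofs with these line by line. No proof above depends on a cited result.

[Baltag et al. 15] A. Baltag, N. Gierasimczuk and S. Smets, "On the Solvability of Inductive Problems: A Study in Epistemic Topology", *TARK 2015*. arXiv:1606.07518.

[Brattka et al. 12] V. Brattka, M. de Brecht and A. Pauly, "Closed Choice and a Uniform Low Basis Theorem", *Annals of Pure and Applied Logic* 163, 2012. arXiv:1002.2800.

[Gold 65] E. M. Gold, "Limiting Recursion", *Journal of Symbolic Logic* 30, 1965.

[Gold 67] E. M. Gold, "Language Identification in the Limit", *Information and Control* 10, 1967.

[Higuchi and Kihara 14] K. Higuchi and T. Kihara, "Inside the Muchnik Degrees I: Discontinuity, Learnability and Constructivism", *Annals of Pure and Applied Logic* 165, 2014. arXiv:1210.0697.

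[Kechris 95] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[Kelly 96] K. T. Kelly, *The Logic of Reliable Inquiry*, Oxford University Press, 1996.

[Kelly 00] K. T. Kelly, "The Logic of Success", *British Journal for the Philosophy of Science* 51, 2000.

[Kelly et al. 94] K. T. Kelly, C. Juhl and C. Glymour, "Reliability, Realism, and Relativism", in P. Clark and B. Hale (eds.), *Reading Putnam*, Blackwell, 1994.

[Putnam 63] H. Putnam, "'Degree of Confirmation' and Inductive Logic", in P. A. Schilpp (ed.), *The Philosophy of Rudolf Carnap*, Open Court, 1963.

[Putnam 65] H. Putnam, "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30, 1965.
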